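# The Price of Instance Optimality in Distributionally Robust Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax bounds for robust Markov decision processes (RMDPs) describe only the hardest instances. This paper asks whether a single learner can match the difficulty of *every* instance. We measure that difficulty by the local minimax sample complexity $N^\star(P,\varepsilon)$. We consider total variation (TV) and $\chi^2$ uncertainty sets, with any fixed uncertainty level and discount factor.

We construct a learner that uses
$$\widetilde O\Big(N^\star(P,\varepsilon)+\min\big\{\varepsilon^{-2},\ \sqrt S/\varepsilon\big\}\Big)$$
samples per state-action pair on every RMDP with $S$ states, for all $\varepsilon\ge S^{-3/2}$. It needs no gap, uniqueness or minimum-probability assumption. We prove that the second term is unavoidable. In particular, uniform adaptation to the instance begins only when the total sample size reaches the size $S^2A$ of the model.

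We also prove that, unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time learners must pay $\varepsilon^{-2+o(1)}$ in place of the second term. Neither obstruction is present in standard MDPs. Instance by instance, robustness therefore has both a statistical and a computational price, even under the TV distance, where it is free in the worst case.

**Keywords:** distributionally robust RL, robust Markov decision processes, instance optimality, local minimax risk, statistical-computational gap

## 1 Introduction

Distributionally robust reinforcement learning (RL) seeks a policy that performs well under every transition kernel near that of a simulator (Iyengar, 2005; Nilim and El Ghaoui, 2005). Its worst-case statistical cost is now largely understood. A user, however, has one particular simulator, which may be far easier than the worst case.

The classical way to define the difficulty of one instance is to localize (Hájek, 1972; Le Cam, 1986). We tell a learner that each row of the kernel lies within Hellinger distance $n^{-1/2}$ of the corresponding row of $P$, which is the resolution of a test based on $n$ samples. We then give it $n$ samples per row. The smallest $n$ at which this informed learner can reach accuracy $\varepsilon$ is the instance complexity $N^\star(P,\varepsilon)$. The question of this paper is: *how many more samples does a learner need if it is told nothing?* We call this extra number the *overhead*.

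### 1.1 Prior art and open questions

Let $H=1/(1-\gamma)$ be the effective horizon and $\sigma$ the uncertainty level. Early guarantees for RMDPs required a total sample size proportional to $S^2A$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Shi et al. (2023) reduced this to $SA$ for distributionally robust value iteration (DRVI). Under the TV distance they obtained the minimax rate $H^2\min\{H,1/\sigma\}/\varepsilon^2$ per pair, which never exceeds that of standard MDPs. They nearly determined the $\chi^2$ rate, and they posed instance-dependent sample complexity as an open direction.

Later work gives worst-case rates for other model classes, including span-dependent rates for average rewards (Yang et al., 2026). To our knowledge, two questions have remained open.

- *Is instance optimality statistically possible for RMDPs?* Locating a whole row to Hellinger accuracy $n^{-1/2}$ takes about $Sn$ samples. The informed learner thus knows much more than the data reveal.
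- *Can it be achieved efficiently?* DRVI is fast and nearly minimax optimal, so one might expect it to be optimal on each instance as well.

| Model | Result type | Reference | Overhead per pair |
|---|---|---|---|
| TV or $\chi^2$ RMDP | Upper bound, DRVI | Shi et al. (2023) | $\varepsilon^{-2}$ |
| TV or $\chi^2$ RMDP | Upper bound | **Theorem 1** | $\min\{\varepsilon^{-2},\sqrt S/\varepsilon\}$ |
| TV or $\chi^2$ RMDP | Lower bound, all learners | **Theorem 2** | $\min\{\varepsilon^{-2},\sqrt S/\varepsilon\}$ |
| TV or $\chi^2$ RMDP | Lower bound, polynomial time, if $\mathsf{NP}\ne\mathsf{RP}$ | **Theorem 3** | $\varepsilon^{-2+o(1)}$ |
| Standard MDP | Upper bound, plug-in | Proposition 1 | $\varepsilon^{-1}$ |

**Table 1.** Overheads for fixed $\gamma$ and $\sigma$, without logarithmic factors. All rows hold relative to the benchmark $N^\circ\ge N^\star$ of Section 2, up to constant factors in $\varepsilon$. The RMDP rows also hold relative to $N^\star$, where Theorem 1 requires $\varepsilon\ge S^{-3/2}$.

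### 1.2 Main contributions

- **An instance-optimal learner for all RMDPs.** With $N$ samples per pair, one learner attains the local minimax risk of every instance up to an additive $\widetilde O(\min\{N^{-1/2},\sqrt S/N\}+N^{-3/4})$.
- **A matching lower bound.** Every learner loses $\widetilde\Omega(\min\{N^{-1/2},\sqrt S/N\})$ on some instance whose local minimax risk is $\widetilde O(1/N)$. The $S^2A$ barrier, absent from the minimax theory, is therefore real at the level of instances.
- **A statistical-computational gap.** There are classes of RMDPs on which error close to $N^{-1}$ is achievable, but on which polynomial-time learners cannot improve the exponent in $N^{-1/2}$ unless $\mathsf{NP}=\mathsf{RP}$. Planning in these RMDPs is easy.

**Technical novelty.** The upper bound compresses every plausible kernel into a small neighborhood of the truth. The compression nearly preserves robust values, and samples from the compressed kernel can be simulated. The lower bounds show that the adversary of an RMDP can evaluate a circuit on inputs hidden below the noise level. Local perturbations disturb the gates only at second order.

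**Notation and paper organization.** For a measure $p$ and a function $f$, write $pf=\sum_sp(s)f(s)$ and $\|f\|_{k,p}=(p|f|^k)^{1/k}$. Put $L=\log(SAN)$ and $S\wedge N=\min\{S,N\}$. Positive constants $C,c$ depend only on $\sigma$ in the upper bounds, and only on $(\sigma,\gamma)$ in the lower bounds. Sections 2–4 give the model, the algorithm and the results. Section 5 contains the main steps of the analysis, and the appendices complete the proofs.

## 2 Problem formulation

**Distributionally robust MDPs.** There are $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and a known reward $r(s,a)\in[0,1]$. The nominal kernel $P$ is unknown, and its rows are $P_i$ for $i=(s,a)$. The uncertainty set around a row $p$ is either
$$\mathcal U^\sigma(p)=\{q:\tfrac12\|q-p\|_1\le\sigma\},\ \ \sigma\in(0,1),\qquad\text{or}\qquad \mathcal U^\sigma(p)=\{q:\chi^2(q\,\|\,p)\le\sigma\},\ \ \sigma>0.$$
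The optimal robust values solve
$$Q_P^\star(s,a)=r(s,a)+\gamma\inf_{q\in\mathcal U^\sigma(P_{s,a})}qV_P^\star,\qquad V_P^\star(s)=\max_aQ_P^\star(s,a).$$
The robust value $V_P^\pi$ of a deterministic stationary policy solves the same equations with $a=\pi(s)$. Its loss is $\mathsf{Gap}(P,\pi)=\|V_P^\star-V_P^\pi\|_\infty$.

**Sampling mechanism: a generative model.** A learner receives $N$ independent samples from each row of $P$ and returns a policy. It may use internal randomness.

**Instance complexity.** Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\mathcal B(P,\eta)=\{P':h(P_i',P_i)\le\eta\text{ for all }i\}$. The *local minimax risk* is
$$\mathfrak R_n(P,\eta)=\inf_{\widehat\pi}\ \sup_{P'\in\mathcal B(P,\eta)}\mathbb E_{P'}\,\mathsf{Gap}(P',\widehat\pi),$$
where $\widehat\pi$ may depend on $P$ and on $n$ samples per row from $P'$. The data-free version $\mathfrak R_0\ge\mathfrak R_n$ is small when one policy is good throughout the ball. Define
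$$N^\star(P,\varepsilon)=\min\{n:\mathfrak R_n(P,n^{-1/2})\le\varepsilon\},\qquad N^\circ(P,\varepsilon)=\min\{n:\mathfrak R_0(P,n^{-1/2})\le\varepsilon\}.$$
Since $N^\star\le N^\circ$, upper bounds are stronger relative to $N^\star$, and lower bounds are stronger relative to $N^\circ$.

**Goal.** We seek one learner whose risk at every $P$ is close to the local minimax risk at $P$.

## 3 Model-based algorithm: localized minimax learning

Let $n=\lfloor N/11\rfloor$ and $\eta_0=C_1\sqrt{L/N}$, where $C_1$ is a large constant.

**Algorithm 1.** Split the samples of each row into batches of sizes $n$, $n$ and $9n$.

1. Compute the optimal robust value $U$ of the empirical RMDP built from the first batch.
2. Let $\widehat P$ be the empirical kernel of the second batch. Let $\mathcal C$ consist of all kernels $P'$ with $\|V_{P'}^\star-U\|_\infty\le C_1H^2\eta_0$ such that, for every row $i$ and interval $J$,
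$$\Big|\sqrt{P_i'(U\in J)}-\sqrt{\widehat P_i(U\in J)}\Big|\le\frac{\eta_0}2,\qquad h(P_i',\widehat P_i)\le\frac{\sqrt S\,\eta_0}2.$$
3. On the third batch, run a learner whose worst-case risk over $\mathcal C$ is within $1/N$ of the best possible. If $\mathcal C$ is empty, return any policy.

The last step is not efficient, and Theorem 3 shows that this cannot be repaired unless $\mathsf{NP}=\mathsf{RP}$. The statistical difficulty is that $\mathcal C$ can be about $\sqrt S$ times wider than the ball in the benchmark.

## 4 Theoretical guarantees: sample complexity analyses

Theorems 1–3 hold for both the TV distance and the $\chi^2$ divergence. Let $\eta_N=C_0L/\sqrt N$, where $C_0$ is a large constant.

### 4.1 The statistical price: adaptation begins at $S^2A$ samples

**Theorem 1 (Upper bound).** *For every RMDP and every $N\ge11$, the output of Algorithm 1 satisfies both*
$$\mathbb E_P\,\mathsf{Gap}(P,\widehat\pi)\le\mathfrak R_{\lfloor N/11\rfloor}(P,\eta_N)+CH^3L^3\Big(\frac{\sqrt{S\wedge N}}N+\frac1{N^{3/4}}\Big)\tag{1}$$
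*and*
$$\mathbb E_P\,\mathsf{Gap}(P,\widehat\pi)\le H\,\mathfrak R_0(P,\eta_N)+CH^4L^2\,\frac{\sqrt{S\wedge N}}N.\tag{2}$$

**Theorem 2 (Lower bound).** *Let $S\wedge N\ge C$, $A\ge2$ and $N^{-1/2}\le\eta\le c$. There is a reward function such that, for every learner with $N$ samples per pair, some kernel $P$ satisfies*
$$\mathfrak R_0(P,\eta)\le C\eta^2\qquad\text{and}\qquad\mathbb E_P\,\mathsf{Gap}(P,\widehat\pi)\ge\frac{c\,\sqrt{S\wedge N}}{N\log^C(S\wedge N)}.$$

**Near-optimal overhead.** Fix $\gamma$ and $\sigma$. By (1), Algorithm 1 has risk at most $2\varepsilon$ with
$$N=\widetilde O\Big(N^\star(P,\varepsilon)+\min\{\varepsilon^{-2},\sqrt S/\varepsilon\}+\varepsilon^{-4/3}\Big).$$
The last term is dominated when $S^{-3/2}\le\varepsilon\le1$. By (2), it can be dropped for all $\varepsilon$ if $N^\star(P,\varepsilon)$ is replaced by $N^\circ(P,\varepsilon/H)$.

Conversely, take $\eta\asymp\sqrt\varepsilon$ in Theorem 2. The hard instances have $N^\star\le N^\circ=O(1/\varepsilon)$. Yet they require $\widetilde\Omega(\min\{\varepsilon^{-2},\sqrt S/\varepsilon\})$ samples per pair, whenever this exceeds $1/\varepsilon$ by more than logarithmic factors.

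**A threshold at $N\asymp S$.** For $N\le S$, every learner suffers the worst-case order $N^{-1/2}$, up to logarithms, on an instance with local risk $\widetilde O(1/N)$. For $S\le N\le S^2$, the optimal excess over the local minimax risk is $\widetilde\Theta(\sqrt S/N)$.

**Adaptation to arbitrary structure.** Let $\mathcal P$ be any class of kernels, defined for example by gaps, variances or mixing times. On $\mathcal P$, the first term of (1) is at most the minimax risk over the $\eta_N$-enlargement of $\mathcal P$, with $\lfloor N/11\rfloor$ samples. Algorithm 1 obtains this guarantee for all classes at once.

### 4.2 The computational price: efficient learners cannot adapt

**Theorem 3 (Computational lower bound).** *Let $\gamma$ and $\sigma$ be rational, and let $C$ be large enough. Fix rationals $\alpha,\nu>0$ and $\tau\in(0,1/2]$. Suppose that, for all large $N$, a randomized polynomial-time learner with $N$ samples per pair achieves*
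$$\mathbb E_P\,\mathsf{Gap}(P,\widehat\pi)\le N^{-1/2-\alpha}$$
*on every RMDP with $\lceil N^\nu\rceil$ states, two actions, rational rewards and $\mathfrak R_0(P,N^{-\tau})\le CN^{-2\tau}$. Then $\mathsf{NP}=\mathsf{RP}$.*

For $\tau<1/2$, bound (2) gives risk $\widetilde O(N^{-2\tau}+N^{-1+\nu/2})$ on the same class. The two exponents thus differ by a factor arbitrarily close to two. Taking $\tau$ just above $1/4$ and $\varepsilon\asymp N^{-2\tau}$ gives the overhead $\varepsilon^{-2+o(1)}$ in Table 1. Since $\nu$ can be arbitrarily small, allowing any fixed polynomial factor in $S$ does not help.

### 4.3 Why standard and robust MDPs differ

The following baseline shows that both lower bounds are caused by robustness. Its proof combines the midpoint argument of Kasperski and Zieliński (2006) with the leave-one-out method of Agarwal et al. (2020).

**Proposition 1.** *For $\sigma=0$, any optimal policy of the empirical MDP satisfies*
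$$\mathbb E_P\,\mathsf{Gap}(P,\widehat\pi)\le2\mathfrak R_0(P,\eta_N)+CH^3L^2/N.$$

The intuition is as follows. A small change of kernel acts like a change of reward. In a standard MDP each policy's value is linear in the reward, so an apparent advantage caused by noise can be extrapolated to a real advantage in a nearby model. In an RMDP these values are only concave, and differences of concave functions can express arbitrary computations.

## 5 Analysis

### 5.1 Preliminaries of the analysis

Set $(k,\lambda,\beta)=(1,\frac1{1-\sigma},\gamma(1-\sigma))$ for TV, and $(k,\lambda,\beta)=(2,\sqrt{1+\sigma},\gamma)$ for $\chi^2$. Define
$$\Psi(p,v,\alpha)=\alpha-\lambda\|(\alpha-v)_+\|_{k,p},\qquad\rho(p,v)=\max_{\alpha\in\mathbb R}\Psi(p,v,\alpha).$$
Strong duality (Shi et al., 2023, Lemma 1, for TV; Duchi and Namkoong, 2021, Lemma 1, for $\chi^2$) gives
$$\gamma\inf_{q\in\mathcal U^\sigma(p)}qv=\beta\rho(p,v)+(\gamma-\beta)\min_sv(s).\tag{3}$$
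The function $\Psi$ is concave in $\alpha$ and convex in $p$. The map $\rho(p,\cdot)$ is monotone and commutes with adding constants, so it is 1-Lipschitz. By contraction, a vector that solves a Bellman equation up to error $e$ is within $He$ of its solution.

Call $\{s:v(s)\in J\}$ a *$v$-interval* when $J$ is an interval. Let $d_v(p,q)$ be the maximum of $|\sqrt{p(E)}-\sqrt{q(E)}|$ over $v$-intervals $E$. Then $d_v\le h$.

**Lemma 1.**

*(a) If $f\ge0$ and every set $\{f>t\}$ is a $v$-interval, then $|\sqrt{pf}-\sqrt{qf}|\le d_v(p,q)\|f\|_\infty^{1/2}$.*

*(b) Suppose $d_v(p,q)\le d$ with $N^{-1/2}\le d\le1$. Suppose the states split into $O(L)$ $v$-intervals, on each of which $f$ is a monotone function of $v$. Then*
$$|(q-p)f|\le CL\big(d\|f\|_{2,p}+d^2\|f\|_\infty\big).$$

*(c) Let $v\ge0$, and let $p$ and $q$ give mass at least $1-c$ to $\{v\le B\}$. Then the maximizers of $\Psi(p,v,\cdot)$ and $\Psi(q,v,\cdot)$ lie in $[0,CB]$. On this range the two functions differ by at most $C'B\,d_v(p,q)$, and hence so do $\rho(p,v)$ and $\rho(q,v)$.*

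*Proof.* (a) Put $m=\|f\|_\infty$. Write $pf=\int_0^mp(f>t)\,dt$ and use the triangle inequality in $L^2(dt)$.

(b) For $f$ as in (a), we have $|(q-p)f|\le\int_0^m\big(2d\sqrt{p(f>t)}+d^2\big)\,dt$. The range $[0,dm]$ contributes at most $3d^2m$. By Cauchy–Schwarz,
$$\int_{dm}^m\sqrt{p(f>t)}\,dt\le\sqrt{\log(1/d)}\,\|f\|_{2,p}.$$
Apply this to the positive and negative parts of $f$ on each piece, and sum using Cauchy–Schwarz.

(c) Choose $c$ with $\lambda(1-c)>1$. The function $\Psi$ vanishes at $\alpha=0$ and is negative for $\alpha<0$. For $\alpha>CB$ it is at most $\alpha-\lambda(1-c)(\alpha-B)<0$. Now apply (a) to $(\alpha-v)_+^k$. ∎

Taking $B=H$ shows that, for every policy $\pi$ and every $P'\in\mathcal B(P,\eta)$,
$$\|V_{P'}^\pi-V_P^\pi\|_\infty\le b_0:=C_2H^2\eta.\tag{4}$$
The same bound follows for optimal values. We take $C_2\ge C_1$.

### 5.2 Proof of the upper bound: Theorem 1

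Write $\eta=\eta_N$ and $b=6b_0$. We may assume $H\eta\le c$, since otherwise both bounds exceed $H$. The key lemma is proved in Appendix A.

**Lemma 2 (Compression).** *Fix a distribution $p$ and a vector $U\in[0,H]^S$. Let*
$$\mathcal Q=\{q:d_U(q,p)\le\eta_0,\ h(q,p)\le\sqrt S\eta_0\},\qquad\mathcal V=\{v\in[0,H]^S:\|v-U\|_\infty\le b\},$$
*and let $e=CH^2L^2\sqrt{S\wedge N}/N$.*

*(a) There is a map $q\mapsto\widetilde q$ on $\mathcal Q$ with $h(\widetilde q,p)\le\eta$ and*
$$|\rho(q,v)-\rho(\widetilde q,v)|\le e+CH^2L\eta^{3/2}\quad\text{for all }v\in\mathcal V.$$
*A procedure that does not know $q$ turns $9n$ samples from $q$ into $n$ samples whose joint law is within TV distance $2\exp(-cN)$ of $\widetilde q^{\otimes n}$.*

*(b) For each $q\in\mathcal Q$ and $v\in\mathcal V$, some $q'$ satisfies $h(q',p)\le\eta$ and $|\rho(q,v)-\rho(q',v)|\le e$.*

**Step 1: localization.** Fix a set of states, a row and one of the first two batches. By Bernstein's inequality, the square roots of the set's empirical and true masses differ by at most $\eta_0/2$, except with probability $(SAN)^{-5}$.

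Apply this to the $V_P^\star$-intervals in the first batch. Lemma 1(c) then gives $\|U-V_P^\star\|_\infty\le C_1H^2\eta_0$. Apply it also to the $U$-intervals and the singletons in the second batch. A vector has at most $S^2$ nonempty intervals, so $P\in\mathcal C$ with probability at least $1-1/N$.

Condition on the first two batches and on this event. Every $P'\in\mathcal C$ has $P_i'\in\mathcal Q$ for $p=P_i$. By the last step of Algorithm 1, it suffices to exhibit learners whose worst-case risks over $\mathcal C$ obey (1) and (2). These comparison learners may depend on $P$.

**Step 2: proof of (1).** Take a learner that attains $\mathfrak R_n(P,\eta)$ up to $1/N$. By (4), an optimal policy for $P$ has gap at most $2b_0$ throughout the ball. Any policy with $\mathsf{Gap}(P,\pi)>4b_0$ has a larger gap throughout the ball. We may therefore assume that the learner only outputs policies with $\mathsf{Gap}(P,\pi)\le4b_0$.

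Given data from $P'\in\mathcal C$, apply Lemma 2(a) to each row. This simulates data from a kernel $\widetilde P\in\mathcal B(P,\eta)$, with total TV error at most $1/N$. Run the local learner on the simulated data.

For every possible output $\pi$, both $V_{\widetilde P}^\pi$ and $V_{\widetilde P}^\star$ belong to $\mathcal V$. By Lemma 2(a) and (3), they approximately solve the corresponding Bellman equations of $P'$. Hence
$$\mathsf{Gap}(P',\pi)\le\mathsf{Gap}(\widetilde P,\pi)+2H\big(e+CH^2L\eta^{3/2}\big).$$
Taking expectations proves (1).

**Step 3: proof of (2).** For $P'\in\mathcal C$, apply Lemma 2(b) to each row with $v=V_{P'}^\star\in\mathcal V$. This gives $P''\in\mathcal B(P,\eta)$ with $\|Q_{P''}^\star-Q_{P'}^\star\|_\infty\le He$. For every policy $\pi$,
$$\mathsf{Gap}(P',\pi)\le H\max_s\big[V_{P'}^\star(s)-Q_{P'}^\star(s,\pi(s))\big]\le H\big[\mathsf{Gap}(P'',\pi)+2He\big].$$
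Now draw $\pi$ from a data-free learner that nearly attains $\mathfrak R_0(P,\eta)$. ∎

### 5.3 Construction of hard instances for the lower bounds: Theorems 2 and 3

Suppose $p$ puts mass $q$ on a value $y$ and the rest on a value $x\le y$. Then $\rho=x+g(q)(y-x)$, where
$$g(q)=\frac{(q-\sigma)_+}{1-\sigma}\quad\text{(TV)},\qquad g(q)=\big(q-\sqrt{\sigma q(1-q)}\big)_+\quad(\chi^2).$$
Put $p_0=1-\lambda^{-k}$. Then $g=0$ on $[0,p_0]$, and $g(p_0+x)\asymp x$ for small $x>0$. Also $\kappa:=\frac12-g(\frac12)$ lies in $(0,\frac12]$. Finally, $g(q_*)=\frac12$ at $q_*=\frac{1+\sigma}2$ for TV, and at $q_*=\frac12\big(1+\sqrt{\sigma/(1+\sigma)}\big)$ for $\chi^2$.

**Circuit RMDPs.** For $\eta\le c$, a circuit RMDP has the following states.

- Two absorbing states $\bot$ and $\top$ have rewards $0$ and $1$.
- An *input state* has reward $0$. It moves to $\top$ with a probability in $[p_0,p_0+\eta]$, and otherwise to $\bot$. This use of the critical probability $p_0$ comes from the hard instances of Shi et al. (2023).
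- A *gate state* has reward $O(\eta)$. It moves only to $\bot$, input states and earlier gate states.
- A *decision state* has reward $0$ and two actions, each leading deterministically to a gate state.

All remaining actions, and all padding states, earn nothing and lead to $\bot$. Given numbers at the input states, define the *ideal values* of the gates recursively by $v(\bot)=0$ and $v(s)=r(s)+\beta\rho(P_s,v)$. When the inputs receive their true values, these are the optimal robust values of $P$.

**Lemma 3 (Second-order stability).** *There is $B\asymp\eta$ with the following property. Suppose one choice of actions selects a successor of maximal ideal value at every decision state, for every assignment of numbers in $[0,B]$ to the inputs. Then $\mathfrak R_0(P,\eta)\le C\eta^2$.*

A *wire* is an ordered pair of states, and it *carries* the difference of their values. Swapping the states negates it. A *layer* is a set of states whose values lie in an interval of known length $O(\eta)$. Write
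$$X\otimes Y=\operatorname{sgn}(XY)\min\{|X|,|Y|\}.$$

**Lemma 4 (Gates).** *Given wires carrying $X$ and $Y$ in one layer, one can produce each of*
$$X,\qquad X+Y,\qquad X\otimes Y,\qquad X_+$$
*with $O(1)$ further layers and gate states. Each output is multiplied by a positive constant that depends only on the operation and on $(\gamma,\sigma)$.*

Both lemmas are proved in Appendix B.

An *input wire of amplitude $\delta\le\eta$* consists of two input states. It encodes the bit $+1$ by the probabilities $(p_0+\delta,p_0)$, and the bit $-1$ by $(p_0,p_0+\delta)$. It then carries $\pm z$ with $z\asymp\delta$.

**Proof outline of the lower bounds.** For Theorem 2, the correct action depends on which of two rows is farther from a reference row in $\ell_1$ distance. The informed learner knows this. Moment matching hides it from the data, and parities hide the directions in which the rows deviate. For Theorem 3, the circuit checks whether its inputs satisfy a Boolean formula, and the correct actions spell out the unique solution. Appendices C and D give the details.

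## 6 Other related works

**Instance-dependent guarantees for standard RL.** Pananjady and Wainwright (2021) and Khamaru et al. (2021) proved local minimax results for value estimation. Zanette et al. (2019) and Al Marjani and Proutiere (2021) studied gap-dependent policy identification with adaptive sampling. Xiao et al. (2021) ruled out instance optimality in batch bandits under a pointwise benchmark. Their separation compares exponentially small risks, whereas ours is polynomial and vanishes at $\sigma=0$.

**Distributionally robust RL.** Yang et al. (2022) established asymptotic normality for a fixed RMDP. Recent finite-sample work treats $s$-rectangular sets (Li et al., 2025) and KL sets (Wang et al., 2026). Xu and Mannor (2009) proved NP-hardness of minimax-regret planning under general parameter uncertainty. Theorem 3 instead concerns learning from samples, local rectangular neighborhoods and polynomial approximation factors.

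**Statistical tools.** Localizing an experiment and comparing it with another by simulation follows Le Cam (1986) and Nussbaum (1996). Moment matching for $\ell_1$ functionals goes back to Lepski et al. (1999), Cai and Low (2011), and Valiant and Valiant (2011). Representing a wire by two monotone signals is the dual-rail idea from circuit complexity.

## 7 Discussions

For TV and $\chi^2$ RMDPs, we have determined the overhead of instance optimality in $S$ and $\varepsilon$. We have also shown that efficient learners cannot attain it unless $\mathsf{NP}=\mathsf{RP}$. Several questions remain.

- *Very high accuracy.* For $N>S^2$, the bounds match relative to $\mathfrak R_0$. We do not know whether the term $N^{-3/4}$ in (1) is needed.
- *Horizon and adaptivity.* The dependence of the overhead on $H$ is not optimized. Our lower bounds assume $N$ samples from every pair, and adaptive allocation could change the answer.
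- *Tractable subclasses.* The hard instances contain many near-ties for the adversary. It would be useful to identify the weakest conditions under which efficient adaptation is possible.

## Appendix A. Proof of the compression lemma: Lemma 2

Write $G_\alpha=(\alpha-U)_+$ and fix $q\in\mathcal Q$.

**Step 1: a reweighting that preserves one function.** Let $T$ be a $U$-interval. Let $f$ be a monotone function of $U$ on $T$, with $|f|\le CH^k$. Split $T$ into the central block $\{|f|\le H^k\eta^4\}$ and further blocks according to the sign and dyadic size of $f$. There are $O(L)$ blocks, and each is a $U$-interval.

On a noncentral block $E$ with $p(E)>0$, set $w=f/\mathbb E_p[f\mid E]\in[\frac12,2]$. On all other blocks set $w=1$. Define a measure on $T$ by
$$\bar q|_E=q(w\mathbf 1_E)\,p(\cdot\mid E)\ \text{ if }p(E)>0,\qquad\bar q|_E=q|_E\ \text{ otherwise}.$$
Since $p(w\mathbf 1_E)=p(E)$, Lemma 1(a) bounds the squared Hellinger contribution of each block by $2\eta_0^2$. The integral of $f$ is preserved on every noncentral block. Thus
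$$\sum_{s\in T}\big(\sqrt{\bar q(s)}-\sqrt{p(s)}\big)^2\le CL\eta_0^2,\qquad|\bar qf-q(f\mathbf 1_T)|\le2H^k\eta^4.\tag{5}$$
If $f=0$, there is one block and the first sum is at most $\eta_0^2$.

**Step 2: passing from $U$ to nearby vectors.** Let $v\in\mathcal V$, $F=(\alpha-v)_+$ and $G=G_{\alpha-b}$. Then $G\le F\le G+2b$. We claim that, for every distribution $q'$,
$$\big|\|F\|_{k,q}-\|F\|_{k,q'}\big|\le\big|\|G\|_{k,q}-\|G\|_{k,q'}\big|+4b\,h(q,q').\tag{6}$$
Cauchy–Schwarz gives $|(q-q')\phi|\le h(q,q')(\|\phi\|_{2,q}+\|\phi\|_{2,q'})$. For $k=1$, take $\phi=F-G$. For $k=2$, take $\phi=F^2-G^2\le4bF$ and divide by $\|F\|_{2,q}+\|F\|_{2,q'}$, which is at least $\|G\|_{2,q}+\|G\|_{2,q'}$. This proves (6).

If $h(q',p)\le\eta$, the last term of (6) is at most
$$4b\big(\min\{\sqrt2,\sqrt S\eta_0\}+\eta\big)\le CH^2L^2\sqrt{S\wedge N}/N.$$

**Step 3: proof of part (b).** For $\alpha\in[0,CH]$, apply Step 1 on the whole state space with $f=G_{\alpha-b}^k-qG_{\alpha-b}^k$. Normalize $\bar q$ to a distribution $q_\alpha$. By (5), $h(q_\alpha,p)\le\eta$ for large $C_0$. Since $qf=0$, (5) also shows that the two norms of $G_{\alpha-b}$ differ by at most $CH\eta^2$. Hence (6) gives
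$$|\Psi(q_\alpha,v,\alpha)-\Psi(q,v,\alpha)|\le e.$$
Let $\mathcal K=\{q':h(q',p)\le\eta\}$, which is compact and convex. The last display shows that $\max_{\mathcal K}\rho(\cdot,v)\ge\rho(q,v)-e$. By Lemma 1(c) and the minimax theorem,
$$\min_{\mathcal K}\rho(\cdot,v)=\max_{\alpha\in[0,CH]}\min_{\mathcal K}\Psi(\cdot,v,\alpha)\le\rho(q,v)+e.$$
The intermediate value theorem yields the required $q'$.

**Step 4: the map in part (a).** Let $\psi=\Psi(p,U,\cdot)$ and $\Delta=C_3b\le H$, with $C_3$ large. The set $I=\{\psi\ge\max\psi-\Delta\}$ is an interval contained in $[-\Delta,CH]$. Let $\alpha_0$ be its left endpoint. Define knots and cells by
$$t_j=\alpha_0+2^{j+1}\Delta\ \ (j\ge0),\qquad T_0=\{U\le t_0\},\qquad T_j=\{t_{j-1}<U\le t_j\}.$$
Only $O(L)$ cells are nonempty. Moreover,
$$\Delta\ge\psi(t_0)-\psi(\alpha_0)\ge2\Delta\big(1-\lambda p(T_0)^{1/k}\big),$$
so $p(T_0)\ge(2\lambda)^{-k}$.

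Apply Step 1 on $T_0$ with $f=\big(G_{\alpha_0}^k-\mathbb E_p[G_{\alpha_0}^k\mid T_0]\big)\mathbf 1_{T_0}$. Apply it on every other cell with the zero function. Define $\widetilde q=Z\bar q$ on $T_0$, where $Z=q(T_0)/\bar q(T_0)$, and $\widetilde q=\bar q$ elsewhere. Then $\widetilde q(T_j)=q(T_j)$ for all $j$. By (5) and the lower bound on $p(T_0)$, both $|Z-1|$ and $h(\widetilde q,p)$ are at most $C\sqrt L\eta_0\le\eta$.

We next describe the simulation. To *refresh* a sample in block $E$, replace it by a draw from $p(\cdot\mid E)$, or keep it if $p(E)=0$.

1. Among the first $n$ samples, refresh those outside $T_0$.
2. Among the other $8n$, accept each sample in $T_0$ with probability $w/2$ and refresh it. The results are independent with law $\widetilde q(\cdot\mid T_0)$.
3. Use these to replace the samples among the first $n$ that fell in $T_0$.

The expected supply is at least $2nq(T_0)$ and the expected demand is $nq(T_0)\ge cn$. By Hoeffding's inequality, a shortage has probability at most $2\exp(-cN)$.

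**Step 5: accuracy at $U$.** We show that
$$\big|\|G_\alpha\|_{k,q}-\|G_\alpha\|_{k,\widetilde q}\big|\le CH^2L\eta^{3/2}\qquad\text{for all }\alpha\in I.\tag{7}$$
In this step $\|\cdot\|$ means $\|\cdot\|_{2,p}$. Put $u=\alpha-\alpha_0$ and $R=G_\alpha^k-G_{\alpha_0}^k$. Let $\bar R$ be $R$ minus its conditional $p$-mean on each cell, taken to be zero on null cells. Since cell masses are preserved,
$$(q-\widetilde q)G_\alpha^k=(q-\widetilde q)(f+\bar R).$$
By (5), $|(q-\widetilde q)f|\le\eta|qf|+4H^k\eta^4$. Now use $pf=0$, and apply Lemma 1(b) to the pairs $(q,p)$ and $(\widetilde q,p)$:
$$|(q-\widetilde q)G_\alpha^k|\le CL\big(\eta\|\bar R\|+\eta^2\|R\|_\infty+\eta^2\|f\|+\eta^3H^k\big).\tag{8}$$
If $u\ge6\Delta$, the middle third of $[\alpha_0,\alpha]$ contains a knot $t$. The concave function $\psi$ varies by at most $\Delta$ on $I$, so both one-sided derivatives at $t$ obey
$$|\psi'(t)|\le3\Delta/u\le\tfrac12.\tag{9}$$

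*The TV case.* Suppose $u\ge6\Delta$. The function
$$R-u\mathbf 1_{U\le t}=\int_{\alpha_0}^\alpha(\mathbf 1_{U\le x}-\mathbf 1_{U\le t})\,dx$$
is bounded by $u$ in absolute value. The right derivative of $\psi$ is $1-\lambda p(U\le x)$. The $L^1(p)$ norm of the function is therefore at most $\int_{\alpha_0}^\alpha|\psi'(x)-\psi'(t)|\,dx\le5\Delta$.

Hence $\|\bar R\|\le\sqrt{6u\Delta}$. This also holds when $u<6\Delta$, because $0\le R\le u$. Since $u\le CH$, (8) gives (7).

*The $\chi^2$ case.* Let $Y=\|G_\alpha\|+\Delta$. The inequality $\psi(\alpha)-\psi(\alpha_0)\le\Delta$ gives $u\le\lambda Y$. We have $R=\phi(G_\alpha)$, where $\phi(x)=x^2-(x-u)_+^2$ is $2u$-Lipschitz on $[0,\infty)$. Both $\|R\|_\infty$ and $\|f\|$ are at most $CHY$. We claim that
$$\|\bar R\|\le C\sqrt\Delta\,Y^{3/2}.\tag{10}$$
For $u<6\Delta$, this follows from $\|R\|\le2uY$.

Suppose $u\ge6\Delta$. By (9), $\|G_t\|>0$ and $\mu:=pG_t/\|G_t\|=(1-\psi'(t))/\lambda\ge1/(2\lambda)$. Put
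$$d=\alpha-t,\qquad\theta=\frac{d\mu}{\|G_t\|}\ge\frac u{6\lambda Y},\qquad D=G_\alpha-(1+\theta)G_t.$$
Since $G_\alpha=G_t+d$ on $\{U\le t\}$, the function $D$ is orthogonal to $G_t$ in $L^2(p)$. Therefore $\|G_\alpha\|^2=(\|G_t\|+d\mu)^2+\|D\|^2$. On the other hand,
$$\lambda\big(\|G_\alpha\|-\|G_t\|-d\mu\big)=\psi(t)-\psi(\alpha)+d\psi'(t)\le3\Delta.$$
Together these give $\|D\|^2\le6\Delta Y$.

Now $G_\alpha=d+(d-D)/\theta$ on $\{U\le t\}$, and $G_\alpha=D$ elsewhere. So $G_\alpha$ is within $L^2(p)$ distance $(1+1/\theta)\|D\|$ of a nonnegative function that is constant on cells. The Lipschitz bound on $\phi$ gives $\|\bar R\|\le2u(1+1/\theta)\|D\|$, which proves (10).

Since $H\eta\le\Delta\le Y$, (8) and (10) yield
$$|(q-\widetilde q)G_\alpha^2|\le CL\eta\sqrt\Delta\,Y^{3/2}.$$
If $Y\ge4\Delta$, Lemma 1(a) gives $\|G_\alpha\|_{2,q}\ge Y-2\Delta\ge Y/2$. Dividing by this bounds the left side of (7) by $CL\eta\sqrt{\Delta H}$. If $Y<4\Delta$, taking square roots bounds it by $C\sqrt{L\eta}\,\Delta$. As $\Delta\asymp H^2\eta$, both bounds imply (7).

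**Step 6: finishing up.** Let $v\in\mathcal V$, and let $\alpha$ maximize either $\Psi(q,v,\cdot)$ or $\Psi(\widetilde q,v,\cdot)$. By Lemma 1(c), both functions are within $\lambda b+CH\eta$ of $\psi$ on the range $[0,CH]$ that contains all maximizers. Since $\psi$ is $\lambda$-Lipschitz, $\alpha-b\in I$ for large $C_3$. Applying (6) and (7) at both maximizers proves part (a). ∎

## Appendix B. Proof of the circuit lemmas

### B.1 Proof of Lemma 3

Fix $P'\in\mathcal B(P,\eta)$ and let $v=V_{P'}^\star$. A row concentrated at $\bot$ under $P$ keeps mass at least $1-\eta^2$ there under $P'$. Its uncertainty set therefore contains the point mass at $\bot$. Hence $v(\bot)=0$, all auxiliary actions have value zero, and the last term of (3) vanishes.

An input row puts mass at most $p_0+3\eta$ outside $\bot$. Its value is thus at most $Hg(p_0+3\eta)$. Take $B\asymp\eta$ to be a dyadic rational at least this large.

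Let $m$ be the largest value outside $\top$. Every row outside $\top$ puts mass at most $p_0+3\eta$ on $\top$. Thus $m\le C\eta+\beta(m+B)$, and so $m\le C\eta$.

Gate and decision rows put mass at most $\eta^2$ on $\top$. For these rows, Lemma 1(c) gives
$$|\rho(P_i',v)-\rho(P_i,v)|\le C\eta^2.$$
By induction along the acyclic order, every gate value is within $C\eta^2/(1-\beta)$ of its ideal value for the inputs supplied by $v$. The prescribed actions therefore satisfy the optimality equation of $P'$ up to $C\eta^2$. Contraction finishes the proof. ∎

### B.2 Proof of Lemma 4

Let the values in the current layer lie in an interval of length $B'=O(\eta)$. For a state $x$ in this layer and $j\in\{0,1,2\}$, let $x^j$ be a new state that earns $jB'$ and moves to $x$. We use two further types of states, both with reward zero.

- The state $\mathrm{avg}(x,y)$ moves to $y^2$ with probability $q_*$, and otherwise to $x^0$. Since $v(y^2)\ge v(x^0)$, its value is $\beta B'+\beta^2\frac{v(x)+v(y)}2$.
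- The state $\mathrm{low}(x,y)$ moves to $x^1$ or $y^1$ with equal probabilities. Its value is that of $\mathrm{avg}(x,y)$ minus $\beta^2\kappa|v(x)-v(y)|$.

Both values are convex combinations of $v(x)$ and $v(y)$, followed by the same affine contraction. These states thus form a new layer of length at most $B'$.

Omit the common factor $\beta^2$ per layer. If $(x,x')$ and $(y,y')$ carry $X$ and $Y$, then $(\mathrm{avg}(x,y),\mathrm{avg}(x',y'))$ carries $(X+Y)/2$. Taking $Y=X$ copies a wire. The pair $(\mathrm{avg}(x,x'),\mathrm{low}(x,x'))$ carries $\kappa|X|$. The remaining operations follow from
$$X\otimes Y=\Big|\frac{X+Y}2\Big|-\Big|\frac{X-Y}2\Big|,\qquad 2\kappa X_+=X\otimes(\kappa|X|)+(\kappa|X|)\otimes(\kappa|X|).$$
In each identity, the two terms acquire the same constant factor. ∎

## Appendix C. Proof of the statistical lower bound: Theorem 2

Choose a power of two $K\asymp\log(S\wedge N)$ with $2^K\ge10^4(S\wedge N)$. Set
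$$M=\Big\lfloor\frac{c(S\wedge N)}K\Big\rfloor,\qquad\bar n=\frac{6KN}M,\qquad\zeta=\frac1{2K\sqrt{\bar n}}.$$

**Step 1: two laws with matching moments.** For $\theta\in(0,1)$, we construct symmetric laws $\nu_{\rm light}$ and $\nu_{\rm heavy}$ on $[-K,K]$. They have equal moments up to order $2K$, and
$$\mathbb E_{\rm light}|X|\le2K\theta^2,\qquad|X|\ge\theta\ \text{ almost surely under }\nu_{\rm heavy}.$$
Lagrange interpolation at $0,1^2,\dots,K^2$ gives $\theta^{2m}=\sum_{j=0}^Ka_jj^{2m}$ for $0\le m\le K$, where $a_j=\prod_{i\ne j}\frac{\theta^2-i^2}{j^2-i^2}$. Here $a_0>0$, and for $j\ge1$,
$$|a_j|\le\frac{\theta^2}{j^2}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2\theta^2}{j^2}.$$
For the light law, place mass $(a_j)_+$ at each $j$. For the heavy law, place mass $(-a_j)_+$ at each $j$ and mass $1$ at $\theta$. Divide by the common total mass, which is at least one, and attach a uniform sign.

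**Step 2: leaves that hide their signs.** Use input wires of amplitude $\delta=c/\sqrt N$. Let $\mu_\pm$ be the laws of the data from one such wire under the two bits. By Pinsker's inequality, their TV distance is at most $1/2$ for small $c$.

A *leaf* is a balanced $\otimes$-tree over $K-1$ input wires and one constant wire carrying $z$. The constant wire consists of two gate states with rewards $z$ and $0$, both moving to $\bot$. There is $z_*\ge zK^{-C}$ such that the output $W$ has two properties:

- For all input values, $|W|\le z_*$.
- At the true input values, $W=\omega z_*$, where $\omega$ is the product of the bits.

Draw the bits uniformly subject to their product being $\omega$. The data of the leaf then have law
$$\Big(\frac{\mu_++\mu_-}2\Big)^{\times(K-1)}+\omega\Big(\frac{\mu_+-\mu_-}2\Big)^{\times(K-1)}.$$
This is within TV distance $2^{-(K-1)}$ of a law that does not depend on $\omega$.

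**Step 3: a row that surveys the leaves.** A *bank* has $M$ leaves. Their output wires $(x_j,x_j')$ consist of distinct states and carry $W_j$. Choose $D\asymp\eta$ so that the ideal values of these states always lie in $[0,D/2]$. Add a pivot state with reward $D$ that moves to $\bot$.

Let $m_0=\lambda^{-k}/2$. For $u\in[-\frac12,\frac12]^M$, let $p^u$ put mass $m_0(1+u_j)/(2M)$ on $x_j$, mass $m_0(1-u_j)/(2M)$ on $x_j'$, and the rest on the pivot.

For $\alpha<D$, the slope of $\Psi(p^u,v,\cdot)$ is at least $1-\lambda m_0^{1/k}>0$. By Lemma 1(c), its maximizers thus lie in $[D,CD]$. For such $\alpha$, with $F=(\alpha-v)_+$,
$$\Psi(p^u,v,\alpha)-\Psi(p^0,v,\alpha)=\frac{\lambda m_0}{2M}\sum_ju_jW_j\left(\frac{2\alpha-v(x_j)-v(x_j')}{\|F\|_{k,p^u}+\|F\|_{k,p^0}}\right)^{k-1}.$$
Each fraction is bounded above and below by positive constants. Write $y=\beta[\rho(p^u,v)-\rho(p^0,v)]$ and $\bar u=M^{-1}\sum_j|u_j|$. Evaluating the display at the two maximizers gives constants $c_4\le C_4$ with
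$$y\le C_4z_*\bar u\ \text{ for all inputs},\qquad y\ge c_4z_*\bar u\ \text{ if }u_jW_j=z_*|u_j|\text{ for all }j.\tag{11}$$
Set $\theta=c_4/(400C_4K)$ and $t=c_4z_*\theta\zeta/2$. Add a state with row $p^u$ and reward $0$, and a state with row $p^0$ and reward $t$. Together they carry $y-t$.

**Step 4: the two hypotheses.** Build two banks, indexed by $0$ and $1$. By Lemma 4, produce a wire carrying a constant multiple of
$$(y_0-t)_+-(y_1-t)_+.$$
Attach a decision state whose actions $0$ and $1$ lead to the first and second state of this wire. The construction uses $O(MK)\le S$ states. Its rewards do not depend on the vectors $u$ or on the bits.

Draw $\phi\in\{0,1\}$ uniformly. Let $u_j=\zeta X_j$, with independent $X_j\sim\nu_{\rm heavy}$ in bank $\phi$ and independent $X_j\sim\nu_{\rm light}$ in the other bank. Give each leaf the parity $\omega_j=\operatorname{sgn}(u_j)$, using $+1$ when $u_j=0$.

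By Markov's inequality, the light bank has $\bar u\le200K\theta^2\zeta$ with probability at least $0.99$. Call such an instance *good*. For a good instance, (11) gives $y_{1-\phi}\le t$ for all inputs. Action $\phi$ is then always maximal, and Lemma 3 yields $\mathfrak R_0(P,\eta)\le C\eta^2$.

At the true inputs, (11) gives $y_\phi\ge2t$. On a good instance, any action other than $\phi$ therefore causes a gap of at least
$$ct\ge\frac{c\sqrt M}{NK^C}.\tag{12}$$

**Step 5: indistinguishability.** By Step 2, we may replace all leaf data by data independent of everything else. This costs at most $2M\cdot2^{-(K-1)}$ in TV distance under each hypothesis. Only the two rows $p^u$ remain informative.

Condition on which leaf, or the pivot, each of their samples visits. The law of this information does not depend on $u$. By a Chernoff bound, every leaf is visited at most $\bar n$ times, except with probability $2M\cdot2^{-6K}$.

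For a leaf with $n_j$ visits, the remaining observations are signs $\xi_l$ with density $\prod_{l\le n_j}(1+u_j\xi_l)$ relative to the uniform law. By Parseval's identity and Step 1, the squared $L^2$ distance between the heavy and light mixtures is at most
$$4\sum_{m>2K}\binom{n_j}m(\zeta K)^{2m}\le4\sum_{m>2K}4^{-m}\le2\cdot16^{-K}.$$
Their TV distance is thus at most $4^{-K}$. Summing all errors, the laws of the data given $\phi=0$ and $\phi=1$ are within TV distance $0.1$.

Any learner therefore misses action $\phi$ with probability at least $0.45$. With probability at least $0.44$, it misses and the instance is good. Some good instance then has expected gap at least $0.44$ times the bound in (12). ∎

## Appendix D. Proof of the computational lower bound: Theorem 3

We use the theorem of Valiant and Vazirani (1986) in the following form. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every 3-CNF formula that has exactly one solution, then $\mathsf{NP}=\mathsf{RP}$.

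Take such a formula, with unique solution $w$ written as a vector of signs. By repeating clauses, assume that it has $m$ clauses and at most $m$ variables, where $m$ is a large power of two. Let $N=m^{C'}$ for a large integer $C'$ depending on $(\alpha,\nu,\gamma,\sigma)$. Set $\eta=N^{-\tau}$ and $\delta=c/\sqrt{mN}$.

**Step 1: the circuit.** Use one input wire $X_j$ of amplitude $\delta$ for each variable. Represent its literals by $(X_j)_+$ and $(-X_j)_+$. Represent each clause by a positive combination of its literals. A balanced $\otimes$-tree over the clauses produces a wire $F\ge0$, which is positive exactly when every clause has a positive literal.

Copy each $X_j$ to the last layer, and let $Y_j$ be the $\otimes$-product of that copy with $F$. Attach a decision state to each $Y_j$. Label its actions $+1$ and $-1$, leading to the first and second state of the wire.

The circuit has depth $O(\log m)$ and $O(m\log m)$ states. Pad it to $\lceil N^\nu\rceil$ states. Let $P^w$ be the kernel whose inputs encode $w$.

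**Step 2: the instance is locally easy.** Assign arbitrary values in $[0,B]$ to the inputs. If $F=0$, then every $Y_j=0$. If $F>0$, the signs of the $X_j$, with zeros resolved arbitrarily, satisfy the formula and hence equal $w$.

In both cases $w_jY_j\ge0$ for all $j$. Lemma 3 gives $\mathfrak R_0(P^w,\eta)\le C\eta^2$, so the assumed guarantee applies to $P^w$.

**Step 3: a good policy reveals the solution.** At the true input values, every clause carries at least $c\delta$. Each layer loses at most a constant factor, so $w_jY_j\ge\delta m^{-C}$. For large $C'$, one wrong decision therefore causes a gap of at least $10N^{-1/2-\alpha}$. By Markov's inequality, the learner's decisions equal $w$ with probability at least $0.9$.

**Step 4: simulating the data.** Let $P^\varnothing$ be the same kernel with every input probability equal to $p_0$. This kernel and the rewards are determined by the formula, without knowledge of $w$. The only possibly irrational parameter is $q_*$, so the data can be sampled in polynomial time with TV error $0.01$.

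The KL divergence between the data laws of $P^w$ and $P^\varnothing$ is at most $mN\delta^2/(p_0(1-p_0))$. For small $c$, their TV distance is at most $0.1$. Running the learner on the simulated data thus produces $w$ with probability at least $0.79$. ∎

## Appendix E. Proof for standard MDPs: Proposition 1

Write $\eta=\eta_N$ and $b=H^2\eta$. We may assume $H\eta\le1$. Let $\widehat P$ be the empirical kernel of all $N$ samples, and put $V=V_P^\star$ and $\widehat V=V_{\widehat P}^\star$. Let $\xi=\gamma(\widehat P-P)V$, and let $s_i$ be the standard deviation of $V$ under $P_i$.

**Step 1: concentration.** With probability at least $1-1/N$, for all rows $i$,
$$|\xi_i|\le\frac\gamma4(\eta s_i+H\eta^2),\qquad\|\widehat V-V\|_\infty\le b,\qquad|(\widehat P_i-P_i)(\widehat V-V)|\le C\eta b.\tag{13}$$
The first bound is Bernstein's inequality, and the second follows from it by contraction.

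For the third, let $i=(s,a)$ and solve the empirical Bellman equation with the value at $s$ fixed to $u\in[0,H]$. The solution is independent of $\widehat P_i$ and 1-Lipschitz in $u$. It equals $\widehat V$ at $u=\widehat V(s)$. Hoeffding's inequality on a grid of mesh $H\eta^2$ gives the claim.

**Step 2: extrapolation.** Let $J_t^\pi$ be the value of $\pi$ under kernel $P$ and reward $r+t\xi$. It is affine in $t$. By (13), $\widehat V$ solves both the optimality equation and the equation of $\widehat\pi$ at $t=1$, up to error $C\eta b$. Hence $J_1^{\widehat\pi}\ge J_1^\pi-CH\eta b$ for every $\pi$, and $\mathsf{Gap}(P,\widehat\pi)\le Cb$.

Define
$$P_i'=P_i\cdot\Big(1+\frac{2\xi_i(V-P_iV)}{\gamma s_i^2}\Big)\ \text{ if }s_i\ge H\eta,\qquad P_i'=P_i\ \text{ otherwise}.$$
By (13), $P'\in\mathcal B(P,\eta)$ and $\|\gamma(P'-P)V-2\xi\|_\infty\le H\eta^2$.

If $\mathsf{Gap}(P,\pi)\le Cb$, then $\|J_2^\pi-V\|_\infty\le C'b$. Inserting $J_2^\pi$ in the Bellman equation of $P'$ gives $\|J_2^\pi-V_{P'}^\pi\|_\infty\le CH\eta b$. For such $\pi$, the identity
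$$J_0^\pi-J_0^{\widehat\pi}=2\big(J_1^\pi-J_1^{\widehat\pi}\big)+\big(J_2^{\widehat\pi}-J_2^\pi\big)$$
yields
$$\mathsf{Gap}(P,\widehat\pi)\le\mathsf{Gap}(P,\pi)+\mathsf{Gap}(P',\pi)+CH^3\eta^2.$$
For all other $\pi$, this follows from $\mathsf{Gap}(P,\widehat\pi)\le Cb$. Finally, average over a data-free learner that nearly attains $\mathfrak R_0(P,\eta)$, and add $H/N$ for the failure of (13). ∎
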